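# Fourier–Motzkin Elimination with Independent Sources of Uncertainty: A Dichotomy for Information Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which information structures the adjustable variables of a robust linear optimization problem with fixed recourse can be eliminated. We give a complete answer when the uncertainty set is a product of compact sets, one per source, and each decision observes a prescribed subset of the sources. If these subsets form a β-acyclic hypergraph, an extension of Fourier–Motzkin elimination yields an exact static reformulation, and continuous piecewise affine decision rules are optimal. For every other hypergraph, over products of Euclidean discs, the feasible set need not be semialgebraic, all feasible rules may be discontinuous, and exact feasibility is undecidable. Three discs suffice. Even in the acyclic case, the smallest reformulation by quadratic inequalities can grow as a tower of exponentials in the number of periods. Finally, in a network of independent sites with metric communication delays, elimination is possible under every schedule if and only if the delays form a tree metric.

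**Keywords:** Fourier–Motzkin elimination • adjustable robust optimization • information structures • β-acyclicity • undecidability

## 1. Introduction

Adjustable robust optimization (ARO), introduced by Ben-Tal et al. (2004), lets a decision depend on the uncertain parameters that are known when it is taken. In a multistage problem with one decision maker, these information sets increase over time. In an organization or a network they need not be comparable, because each site learns of its own demand before it hears about the others. Decision rules accommodate such information sets (Goh and Sim 2010, Darivianakis et al. 2018), but generally give only approximations.

Zhen et al. (2018) obtain exact reformulations. They show that Fourier–Motzkin elimination (FME) turns any two-stage problem with fixed recourse into a static one. In their Section 6, they extend the procedure under a *nesting condition*: any two information sets are comparable or disjoint. This excludes, for instance, two sites that exchange their observations with a delay. Subsequent work on the structure of optimal rules, such as Bertsimas et al. (2020) and Leclère (2026), concerns two-stage problems.

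Little seems to be known about the limits of exact reformulation. Finite team decision problems are NP-hard (Tsitsiklis and Athans 1985). Poss et al. (2026) show that two-stage robust linear feasibility with continuous variables and a fixed polyhedral uncertainty set is coNP-complete. Their undecidable variants need both decision-dependent uncertainty and unbounded integer variables. In the synthesis of distributed reactive systems, the architecture separates undecidable problems from decidable ones of nonelementary complexity (Pnueli and Rosner 1990, Finkbeiner and Schewe 2005). Those results use discrete actions and an infinite horizon.

In this paper, we determine which condition should replace nesting when the sources of uncertainty are independent, meaning that the uncertainty set is a Cartesian product. Our problems have finitely many continuous decisions and linear constraints. The contributions are as follows.

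1. We extend FME to all β-acyclic information structures. The static reformulation does not depend on the individual uncertainty sets, and the procedure returns continuous piecewise affine rules.
2. We show that the condition is necessary. Over products of discs, any cycle can represent every subset of a cube defined by a computably enumerable list of rational linear inequalities. Hence acyclicity is equivalent to each of static reformulability, sufficiency of continuous rules, and decidability over discs.
3. For two sites with delayed information sharing and discs as uncertainty sets, we prove a tower lower bound on every reformulation by quadratic inequalities, even with auxiliary variables.
4. We extend the elimination to dependence over time within a site, and characterize the delay metrics that permit it under every schedule.

Several ingredients have precedents. Ordyniak et al. (2013) eliminate along nest points to solve β-acyclic satisfiability problems. Our splitting step is a linear analogue of the fork extension of Rabe (2017) for dependency quantified Boolean formulas; see also Scholl et al. (2019). Lemma 5 adapts the folding idea of Ben-Tal and Nemirovski (2001). The "if" part of Theorem 6 is a variant of results of Giles (1978) and Tamir (1983) on balls in trees.

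Section 2 presents the elimination procedure, and Section 3 proves the converse. Section 4 studies the size of reformulations. Section 5 treats networks, and Section 6 concludes.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\mathbb N_0=\{0,1,\dots\}$. The vector $z=(z_1,\dots,z_I)$ consists of *blocks* $z_k$, each a vector, and $z_S$ collects the blocks in $S\subseteq[I]$. A function of two vectors is *biaffine* if it is affine in each.

## 2. Acyclic Information Structures via Fourier–Motzkin Elimination

We consider the problem $\min_{x\in\mathcal X}c'x$, where

$$\mathcal X=\{x\in X\mid \exists\, y_1,\dots,y_{N_2}:\ A(z)x+By(z)\ge d(z),\ \forall z\in\mathcal W\}.\tag{1}$$

Here $X\subseteq\mathbb R^{N_1}$, the maps $A$ and $d$ are affine, and $B$ is constant. The adjustable variable $y_i$ is a bounded Borel function of $z_{S^i}$, where $S^i\subseteq[I]$ is its *information set*. Until Section 5,

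$$\mathcal W=\mathcal W_1\times\dots\times\mathcal W_I,$$

with each $\mathcal W_k$ nonempty and compact. An *information structure* $\mathcal H$ is a family of subsets of $[I]$. An instance has structure $\mathcal H$ if every nonempty $S^i$ belongs to $\mathcal H$.

**Definition 1.** A *cycle* of $\mathcal H$ consists of $m\ge3$ distinct blocks $k_1,\dots,k_m$ and members $S_1,\dots,S_m\in\mathcal H$ such that $S_j\cap\{k_1,\dots,k_m\}=\{k_j,k_{j+1}\}$, with indices modulo $m$. We call $\mathcal H$ *acyclic* if it has no cycle.

This property is known as β-acyclicity or total balancedness. It follows from the nesting condition, since consecutive members of a cycle intersect and are incomparable. It is preserved when members are removed, or when a block is deleted from all members.

**Lemma 1 (Brouwer and Kolen 1980).** *An acyclic family on a nonempty finite ground set has a nest point, that is, an element $k$ such that the members containing $k$ are totally ordered by inclusion.*

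A *static reformulation* of (1) is a representation

$$\mathcal X=\{x\in X\mid\psi_r(x)\ge0,\ r\in[M']\},\tag{2}$$

where each $\psi_r$ is an affine function plus finitely many terms $\min_{\zeta\in\mathcal W_k}\phi(x,\zeta)$ with $\phi$ biaffine. Each constraint in (2) is a static robust linear constraint over a product of copies of the sets $\mathcal W_k$. For ellipsoids, it is conic quadratic representable.

Our procedure maintains a set $J$ of remaining blocks, initially $[I]$, and constraints of the form

$$\sum_i b_{ri}y_i(z)+\sum_{k\in J}\phi_{rk}(x,z_k)+\psi_r(x)\ge0,\qquad\forall z\in\mathcal W,\tag{3}$$

with $\phi_{rk}$ biaffine and $\psi_r$ as in (2). The constraints in (1) have this form, and nonnegative combinations preserve it. An *FME step* for $y_l$ replaces the constraints containing $y_l$ by the requirement that each lower bound on $y_l$ be at most each upper bound, at the same $z$.

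**Algorithm 1 (Elimination for Acyclic Structures).** While $J\neq\emptyset$, choose a nest point $k\in J$ of the current information sets and perform the following steps.

1. While some variable observes $k$, let $S$ be the largest information set containing $k$.

   (a) Write each constraint as $\alpha_r+\beta_r\ge0$, where
   $$\alpha_r=\phi_{rk}(x,z_k)+\sum_{i:\,k\in S^i}b_{ri}y_i(z).$$
   Introduce an adjustable variable $\eta_r$ with information set $S\setminus\{k\}$, and replace the constraint by
   $$\alpha_r\ge\eta_r,\qquad \eta_r+\beta_r\ge0.$$

   (b) Remove all variables with information set $S$ by FME steps.

2. Replace each $\phi_{rk}(x,z_k)$ by its minimum over $\mathcal W_k$, and delete $k$ from $J$.

When $J=\emptyset$, remove the remaining variables, which are constants, by FME steps. □

**Theorem 1.** *If $\mathcal H$ is acyclic, Algorithm 1 returns a static reformulation of (1). Its coefficients do not depend on the sets $\mathcal W_k$, and they are rational if the data are. Moreover, every $x\in\mathcal X$ is feasible with continuous piecewise affine decision rules.*

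**Proof.** Each pass through step 1 removes the information set $S$ and adds only $S\setminus\{k\}$. The procedure therefore terminates. Whenever a nest point is required, the current information sets belong to $\{S\cap J: S\in\mathcal H\}\cup\{\emptyset\}$, so Lemma 1 applies. The coefficients are computed by rational operations that never consult the sets $\mathcal W_k$.

Fix $x$. We first show that each step preserves feasibility in bounded, not necessarily measurable, rules. In step 1(a), every information set containing $k$ lies in $S$. Thus $\alpha_r$ depends only on $z_S$, whereas $\beta_r$ does not depend on $z_k$. Because $\mathcal W$ is a product, the choice

$$\eta_r(z_{S\setminus\{k\}})=\inf_{z_k\in\mathcal W_k}\alpha_r(z_S)$$

satisfies both new constraints. FME steps only derive consequences. In step 2, the block $z_k$ occurs only in $\phi_{rk}$, so that step is an equivalence. Hence every $x\in\mathcal X$ satisfies the final constraints.

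Conversely, suppose that $x\in X$ satisfies the final constraints. We undo the steps and maintain continuous piecewise affine rules. Undoing step 2 needs no change. To undo step 1(a), add the two constraints and discard $\eta_r$.

It remains to undo an FME step for a variable $y_l$ with information set $S$. Every constraint containing $y_l$ at that moment depends only on $z_S$. In step 1(b), this holds because the constraint is a nonnegative combination of the constraints $\alpha_r\ge\eta_r$. In the last stage it is trivial. Set $y_l$ equal to the maximum of its lower bounds. If there are none, use the minimum of its upper bounds, and use zero if there are neither. This is a continuous piecewise affine function of $z_S$, and it satisfies all the bounds. □

**Example 1.** Splitting matters even for disjoint information sets. The constraint

$$y_1(z_1)+y_2(z_2)=z_1+z_2,\qquad\forall z\in[0,1]^2,$$

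is feasible and satisfies the nesting condition. Inequality (23) of Zhen et al. (2018) compares bounds on $y_1$ at two scenarios $z,\bar z$ with $z_1=\bar z_1$, and uses one value of $y_2$ in both. This gives the false condition $\bar z_2\ge z_2$. That step is justified for totally ordered information sets, but not for disjoint ones.

Algorithm 1 instead introduces constants with $y_1-z_1\ge\eta_1$ and $z_1-y_1\ge\eta_2$. It reduces the system to $\eta_1+\eta_2=0$, which is feasible. □

## 3. Information Structures with a Cycle

We now take every $\mathcal W_k$ to be the disc

$$\mathcal D=\{(a,b)\mid b^2\le a(1-a)\},$$

which has center $(1/2,0)$ and radius $1/2$.

**Theorem 2.** *Suppose that $\mathcal H$ has a cycle. Let $\mathcal K$ be the set of all $x\in[-1,1]^{N_1}$ that satisfy a finite or infinite list of inequalities $\alpha_0+\alpha'x\ge0$, whose integer coefficients are printed by a Turing machine. From the machine, one can compute an instance with structure $\mathcal H$, $\mathcal W=\mathcal D^I$, $X=[-1,1]^{N_1}$, rational data and constant $A$, such that $\mathcal X=\mathcal K$.*

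The proof uses the cycle to build a counter on the boundary of the disc. The counter then indexes the time steps and tape cells of the machine.

### 3.1. A Counter on the Disc

For $\zeta=(a,b)\in\mathcal D$ and $\theta\in\mathbb R$, define

$$e(\zeta)=1-a,\qquad \ell_\theta(\zeta)=a-2\theta b+\theta^2e(\zeta).$$

The affine function $\ell_\theta$ is nonnegative on $\mathcal D$. It vanishes at the boundary point $\zeta(\theta)=(\theta^2,\theta)/(1+\theta^2)$.

**Lemma 2.** *If $|\theta|\le1$, $0<h\le1$ and $|\theta-\theta'|\ge h$, then $\max\{\ell_\theta,\ell_{\theta'}\}\ge h^2/13$ on $\mathcal D$.*

**Proof.** Choose vectors $s,t$ with $\|s\|^2=a$, $s't=b$ and $\|t\|^2=1-a$. Then $\ell_\theta(\zeta)=\|s-\theta t\|^2$. Write the maximum as $\epsilon^2h^2$ with $\epsilon\ge0$. The triangle inequality gives $\|t\|\le2\epsilon$, and then $\|s\|\le3\epsilon$. Hence $1=\|s\|^2+\|t\|^2\le13\epsilon^2$. □

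For $n\in\mathbb N_0$, put $\zeta_n=\zeta(2^{-n})$, $p_n=4^n\ell_{2^{-n}}$ and $q_n=4^n\ell_0$. Direct expansion gives

$$p_n(\zeta_n)=0,\qquad p_{n+1}=2p_n+2q_n-e,\qquad q_{n+1}=4q_n.\tag{4}$$

We say that $\zeta$ has *label* $n$ if $p_n(\zeta)<1/52$. Lemma 2 with $\theta=2^{-n}$ and $h=2^{-n-1}$ shows that a point has at most one label.

Number the blocks of the cycle $1,\dots,m$. The other blocks will not occur in the data. We fix them when analyzing a solution and ignore them when constructing one. We may thus assume that there are variables depending on exactly $(z_i,z_j)$ for each pair of neighbors $i,j$ on the cycle.

For each ordered pair of neighbors $(i,j)$, introduce two such variables $P_{ij}$ and $Q_{ij}$, and abbreviate

$$P^+_{ij}=2P_{ij}+2Q_{ij}-e(z_i).$$

Let $k$ be the other neighbor of $i$, and let $j=l_0,l_1,\dots,l_{m-2}=k$ be the path around the cycle that avoids $i$. Define

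$$E_{ij}=\sum_{s=1}^{m-2}P_{l_{s-1}l_s},\qquad E^+_{ij}=P^+_{l_0l_1}+\sum_{s=2}^{m-2}P_{l_{s-1}l_s}.$$

For all ordered pairs of neighbors and all $z$, we impose

$$\begin{aligned}
P_{ij}&\le p_0(z_i)+52\,p_0(z_j), & Q_{ij}&\le q_0(z_i)+52\,p_0(z_j),\\
P_{ij}&\le P^+_{ik}+52\,E^+_{ij}, & Q_{ij}&\le 4Q_{ik}+52\,E^+_{ij}.
\end{aligned}\tag{5}$$

These are finitely many linear constraints with fixed recourse.

**Lemma 3.**

*(i) Every solution of (5) has $E_{ij}\le0$ when all blocks other than $i$ equal $\zeta_n$. It has $E^+_{ij}\le0$ when $z_j=\zeta_{n+1}$ and all blocks other than $i,j$ equal $\zeta_n$.*

*(ii) System (5) has a bounded Borel solution with $E_{ij},E^+_{ij}\ge0$ and the following properties. If $E_{ij}<1/52$, then $z_j$ and $z_k$ have a common label. If $E^+_{ij}<1/52$, then they have labels $n+1$ and $n$, respectively, for some $n$.*

**Proof.** (i) We show by induction on $n$ that, for all ordered pairs of neighbors,

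$$P_{ij}\le p_n(z_i)\quad\text{and}\quad Q_{ij}\le q_n(z_i)\qquad\text{whenever }z_j=\zeta_n.\tag{6}$$

The first line of (5) gives the case $n=0$. Assume (6) for $n$. By (4), $P^+_{ij}\le p_{n+1}(z_i)$ whenever $z_j=\zeta_n$. Consequently, in the scenarios described in (i), every summand of $E_{ij}$, respectively $E^+_{ij}$, is nonpositive. This proves (i) for $n$.

Now take $z_i$ arbitrary, $z_j=\zeta_{n+1}$, and all other blocks equal to $\zeta_n$. The second line of (5) gives $P_{ij}\le P^+_{ik}\le p_{n+1}(z_i)$ and $Q_{ij}\le4Q_{ik}\le q_{n+1}(z_i)$. This is (6) for $n+1$.

(ii) If $z_j$ has label $n$, set

$$P_{ij}=\min\{p_n(z_i),1\},\qquad Q_{ij}=\min\{q_n(z_i),1\}.$$

If $z_j$ has no label, set both equal to 1. Whenever one of the two equals 1, we have $P^+_{ij}\ge1$, because $e\le1$. Together with (4), this shows that if $z_j$ has label $n$, then

$$P^+_{ij}\ge\min\{p_{n+1}(z_i),1\},\qquad4Q_{ij}\ge\min\{q_{n+1}(z_i),1\}.\tag{7}$$

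All summands of $E_{ij}$ and $E^+_{ij}$ are therefore nonnegative. If $P_{ij}<1/52$, then $z_i$ and $z_j$ have a common label. If $P^+_{ij}<1/52$, then both have labels, and that of $z_i$ is larger by one. Applying this along the path proves the assertions about labels.

It remains to check (5). Its left-hand sides are at most 1, and the first terms on the right are nonnegative. Thus a constraint holds whenever its penalty, $p_0(z_j)$ or $E^+_{ij}$, is at least $1/52$. If $p_0(z_j)<1/52$, then $z_j$ has label 0 and the first line holds. If $E^+_{ij}<1/52$, then $z_j,z_k$ have labels $n+1,n$, and the second line follows from (7) for the pair $(i,k)$. □

### 3.2. Infinite Arrays

Given rational polyhedra $\Pi,\Pi_1,\Pi_2$, call an array $\bar Y:\mathbb N_0^2\to[-1,1]^R$ *admissible for* $x$ if, for all $t,n$,

$$(x,\bar Y(t,n),\bar Y(t+1,n),\bar Y(t,n+1))\in\Pi,\qquad \bar Y(0,n)\in\Pi_1,\qquad\bar Y(t,0)\in\Pi_2.$$

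**Lemma 4.** *One can compute an instance of the kind in Theorem 2 whose feasible set consists of the $x\in[-1,1]^{N_1}$ that have an admissible array. It contains a vector $Y(z_1,z_2)$ of adjustable variables such that, in every solution, $\bar Y(t,n)=Y(\zeta_t,\zeta_n)$ is admissible.*

**Proof.** Add to (5) five vectors of variables with values in $[-1,1]^R$. The vectors $Y,Y^1,Y^2$ depend on $(z_1,z_2)$, the vector $U^1$ on $(z_2,z_3)$, and the vector $U^2$ on $(z_m,z_1)$. Impose $(x,Y,Y^1,Y^2)\in\Pi$ and

$$\begin{aligned}
\|Y-U^1\|_\infty&\le104\,E^+_{21},&\|Y^1-U^1\|_\infty&\le104\,E_{21},\\
\|Y-U^2\|_\infty&\le104\,E^+_{12},&\|Y^2-U^2\|_\infty&\le104\,E_{12}.
\end{aligned}\tag{8}$$

For $j=1,2$, impose the inequalities of $\Pi_j$ on $Y$, each relaxed by $Lp_0(z_j)$. Here $L$ is 52 times an upper bound on their violation over $[-1,1]^R$.

In any solution, Lemma 3(i) and the first line of (8) give

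$$Y^1(\zeta_t,\zeta_n)=U^1(\zeta_n,\zeta_t)=Y(\zeta_{t+1},\zeta_n).$$

The second line similarly gives $Y^2(\zeta_t,\zeta_n)=Y(\zeta_t,\zeta_{n+1})$. Since $p_0(\zeta_0)=0$, the boundary conditions hold too. Thus $\bar Y$ is admissible.

Conversely, let $\bar Y$ be admissible. Use the solution in Lemma 3(ii), and let $\nu_i$ be the label of $z_i$, or 0 if it has none. Set

$$\begin{gathered}
Y=\bar Y(\nu_1,\nu_2),\qquad Y^1=\bar Y(\nu_1+1,\nu_2),\qquad Y^2=\bar Y(\nu_1,\nu_2+1),\\
U^1=\bar Y(\nu_3+1,\nu_2),\qquad U^2=\bar Y(\nu_1,\nu_m+1).
\end{gathered}$$

The constraint involving $\Pi$ holds. In each constraint of (8), either the left-hand side is zero or the right-hand side is at least 2. Finally, either $\nu_j=0$ or $p_0(z_j)\ge1/52$, so the relaxed inequalities hold. □

**Proof of Theorem 2.** Consider a register $\rho\in[-1,1]$, initially zero, with three kinds of instructions:

- *Wait* leaves $\rho$ unchanged.
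- *Add* $(\sigma_0,\sigma)\in\{-1,0,1\}^{N_1+1}$ replaces $\rho$ by $\frac12\big(\rho+(\sigma_0+\sigma'x)/(N_1+1)\big)$.
- *Test* requires $\rho\ge0$ and resets $\rho$ to zero.

Write a printed coefficient vector as $\sum_{j=0}^{s-1}2^j(\sigma_0^j,\sigma^j)$, with digits in $\{-1,0,1\}$. Adding the digit vectors in the order $j=0,\dots,s-1$, starting from zero, leaves

$$\rho=2^{-s}(\alpha_0+\alpha'x)/(N_1+1).$$

We can therefore modify the given machine into a deterministic machine that runs forever on a one-way infinite tape and issues one instruction per step, determined by its state. It waits while computing, and it adds and then tests each printed vector. All tests succeed if and only if $x\in\mathcal K$.

We use the standard tableau encoding, in which the state is stored in the scanned cell. Cell 0 always contains a marker $\#$. Every other cell is updated by a function $F$ of its own symbol and those of its two neighbors. At time 0, all these cells hold a special symbol $*$, which the first update turns into the initial configuration. The symbol $*$ carries the instruction *wait*, and a symbol containing a state carries the instruction of that state.

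Let $\bar Y(t,n)$ consist of a scalar $\rho$ and three vectors $\chi^0,\chi^1,\chi^2$ in the unit simplex over the alphabet. These vectors are meant to indicate the symbols in cells $n,n+1,n+2$ at time $t$. Impose

$$\chi^0(t,n+1)=\chi^1(t,n),\qquad\chi^1(t,n+1)=\chi^2(t,n),\qquad\rho(t,n+1)=\rho(t,n),$$

and, for all symbols $\gamma,\gamma',\gamma''$,

$$\chi^1_{F(\gamma,\gamma',\gamma'')}(t+1,n)\ge\chi^0_\gamma(t,n)+\chi^1_{\gamma'}(t,n)+\chi^2_{\gamma''}(t,n)-2.$$

For each symbol $\gamma$ carrying an instruction, impose the linear inequalities that this instruction requires of $\rho(t,n)$, $\rho(t+1,n)$ and $x$, relaxed by $2(1-\chi^1_\gamma(t,n))$. The boundary conditions are $\chi^1_*(0,n)=1$, $\rho(0,n)=0$ and $\chi^0_\#(t,0)=1$.

By induction on $t$, an admissible array must record the true tape and the true register, so all tests succeed. Conversely, if all tests succeed, the true computation gives an admissible array. Lemma 4 completes the proof. □

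### 3.3. The Dichotomy

**Theorem 3.** *For an information structure $\mathcal H$, the following are equivalent. Statements (b)–(e) concern all instances with structure $\mathcal H$ and product uncertainty.*

*(a) $\mathcal H$ is acyclic.*

*(b) Every instance has a static reformulation.*

*(c) If $\mathcal W=\mathcal D^I$ and $X$ is a polytope, then $\mathcal X$ is semialgebraic.*

*(d) Every $x\in\mathcal X$ is feasible with continuous decision rules.*

*(e) It is decidable whether $\mathcal X\ne\emptyset$ when $\mathcal W=\mathcal D^I$, $X$ is a polytope and all data are rational.*

**Proof.** By Theorem 1, (a) implies (b) and (d). Quantifier elimination and decidability for the real field (Tarski 1951) show that (b) implies (c), and that Theorem 1 gives (e) under (a).

Suppose now that $\mathcal H$ has a cycle. Apply Theorem 2 to

$$\mathcal K=\{x\in[-1,1]^2\mid n^2x_2\ge2nx_1-1,\ n=1,2,\dots\}.\tag{9}$$

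Its extreme points form a countably infinite set, which is impossible for a semialgebraic set. Thus (c), and hence (b), fail.

Next, apply Lemma 4 to the conditions $\bar Y(0,n)=1$ and $\bar Y(t+1,n)=-\bar Y(t,n)$. The instance is feasible, and every solution has $Y(\zeta_t,\zeta_0)=(-1)^t$. Since $\zeta_t$ converges in $\mathcal D$, statement (d) fails.

Finally, apply Theorem 2 to a machine that simulates a given program and prints $-1\ge0$ if that program halts. Then $\mathcal X\ne\emptyset$ if and only if the program never halts, so (e) fails. □

In particular, all these failures occur for three discs and the information sets $\{1,2\},\{2,3\},\{1,3\}$.

**Remark 1 (Polytopes).** If all $\mathcal W_k$ are polytopes, the usual vertex enumeration works for any $\mathcal H$. Write each $z_k$ as the mean of a random vertex, independently across blocks, and average a solution defined on the vertices. Polytopes therefore cannot replace the discs in Theorem 2.

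However, a cycle still rules out a reformulation (2) whose coefficients are independent of the polytopes. To see this, take the instance for (9). Replace $\mathcal D$ by increasing polygons $\mathcal D_n\subset\mathcal D$ that contain $\zeta_0,\dots,\zeta_n$ and have dense union. Each of the resulting feasible sets contains $\mathcal K$. A point in all of them has admissible arrays on arbitrarily large squares, by the proofs of Lemmas 3 and 4, and hence on $\mathbb N_0^2$ by compactness. Their intersection is thus $\mathcal K$. A common reformulation (2) would describe this intersection with $\mathcal D$ in place of $\mathcal D_n$, which would make $\mathcal K$ semialgebraic. □

## 4. The Size of Static Reformulations

Algorithm 1 creates one variable per constraint and eliminates these variables later. Its output can therefore grow much faster than that of two-stage FME. We show that no elementary bound is possible.

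Consider two sites that observe blocks $u_t$ and $v_t$ in periods $t\in[T]$, and share them after one period. Let $H_t$ be the set of blocks from periods $1,\dots,t$. Let $\mathcal H_T$ consist of the sets

$$H_{t-1}\cup\{u_t\},\qquad H_{t-1}\cup\{v_t\},\qquad H_t,\qquad t\in[T].$$

For any two blocks on a cycle, each belongs to a member that omits the other. This is impossible for two blocks of the same site, so $\mathcal H_T$ is acyclic. Define

$$K_0=1,\qquad K_T=2^{K_{T-1}}+1.$$

**Theorem 4.** *For every $T\ge1$, there is an instance with structure $\mathcal H_T$, $\mathcal W=\mathcal D^{2T}$, $X=\mathbb R^6$, $O(T)$ variables and constraints, and coefficients from a fixed finite set of rationals, with the following property. If $\mathcal X$ is the coordinate projection of a set in $\mathbb R^s$ defined by at most $s$ nonstrict polynomial inequalities of degree at most two, then $s\ge\sqrt{K_T}$.*

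The bound covers linear and conic quadratic reformulations with auxiliary variables, including those obtained from (2).

For a polytope $\Pi\subset\mathbb R^R\times\mathbb R^R$, let $\Pi^K$ be the polytope of pairs $(r_0,r_K)$ joined by a path with $(r_{j-1},r_j)\in\Pi$ for all $j\in[K]$. We use two particular polytopes. The *halving* polytope is $\{(\rho,\rho/2):|\rho|\le1\}$. The *bisection* polytope $\Pi_b$ consists of the pairs $(p,q,e),(p',q',e')\in[0,2]^3$ with

$$e'=e,\qquad p'\le2p+2q-e,\qquad q'\le4p,\qquad q'\le4q.$$

**Lemma 5.** *Let $w$ be a nonnegative polynomial on $\mathbb R$ of degree at most two, whose quadratic coefficient is $e\in[0,2]$. Over all $((p,q,e),(p',q',e))\in\Pi_b^K$ with $p\le w(0)$ and $q\le w(1)$, the maximum of $\min\{p',q'\}$ equals*

$$\min\Big\{2,\ 4^K\min_{n=0,\dots,2^K}w(n2^{-K})\Big\}.$$

*It is attained with $p=\min\{w(0),2\}$ and $q=\min\{w(1),2\}$.*

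**Proof.** Bisect $[0,1]$ a total of $K$ times, each time retaining the endpoint with the smaller value of $w$. The retained half always contains a minimizer over the grid $2^{-K}\mathbb Z\cap[0,1]$. Indeed, reflection about the midpoint $\mu$ preserves the grid points of the current interval, and $w(\mu+t)-w(\mu-t)=2tw'(\mu)$.

Let $\bar p_j,\bar q_j$ be the values of $4^jw$ at the endpoints after $j$ bisections. Start with $\bar p_0=w(0)$ and $\bar q_0=w(1)$, and thereafter let $\bar p_j$ belong to the new endpoint. Then

$$\bar p_{j+1}=2\bar p_j+2\bar q_j-e,\qquad\bar q_{j+1}=4\min\{\bar p_j,\bar q_j\}.$$

By monotonicity, every feasible path is bounded above by $(\min\{\bar p_j,2\},\min\{\bar q_j,2\})$. This truncated sequence is itself feasible, because $2p+2q-e\ge2$ whenever $p$ or $q$ equals 2. □

**Lemma 6.** *For every rational polytope $\Pi\subset\mathbb R^R\times\mathbb R^R$ and every $T\ge0$, the set $\Pi^{K_T}$ is the feasible set of an instance with structure $\mathcal H_T$, discs as uncertainty sets, $X=\mathbb R^{2R}$ and constant $A$. For fixed $\Pi$, it has $O(T+1)$ variables and constraints, with coefficients from a finite set.*

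**Proof.** For $T=0$, use the inequalities of $\Pi$. For $T\ge1$, put $K=K_{T-1}$, $h=2^{-K}$, $(u,v)=(u_1,v_1)$ and $\omega_n=4^K\ell_{nh}$.

Let $\Pi_*$ be the product of two bisection polytopes and seven halving polytopes. Take the instance for $\Pi_*^K$ on periods $2,\dots,T$. Add $H_1$ to all its information sets, and make its here-and-now vector an adjustable vector $\xi(u,v)$. Recourse remains fixed because $A$ is constant.

The resulting constraints can be satisfied exactly when $\xi(u,v)\in\Pi_*^K$ for all $(u,v)$. Necessity follows by fixing $(u,v)$. For sufficiency, write $\xi(u,v)$ as a convex combination of the vertices of $\Pi_*^K$ with Borel weights, and combine feasible rules for those vertices with the same weights.

A halving factor now multiplies a quantity in $[-1,1]$ by $h$. Writing $v=(a,b)$, we use three factors to obtain $hb$, $he(v)$ and $h^2e(v)$. For $j=0,1$, the polynomial

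$$w_j(\theta)=\ell_\theta(u)+\ell_{\theta+jh}(v)$$

has quadratic coefficient $e(u)+e(v)\in[0,2]$. Its values at 0 and 1 are affine in $u$, $v$ and these three quantities, with coefficients independent of $h$. Apply a bisection factor to each $w_j$ as in Lemma 5, and require a variable $\pi_j(u,v)$ to be at most both outputs $p',q'$. Then

$$\pi_j\le\min\Big\{2,\ \min_{n=0,\dots,2^K}\big(\omega_n(u)+\omega_{n+j}(v)\big)\Big\},\qquad j=0,1.\tag{10}$$

Use the four remaining halving factors to impose $h^2\pi_2\le\ell_0(u)$ and $h^2\pi_3\le\ell_1(u)$ on variables $\pi_2,\pi_3\in[0,1]$. Thus

$$\pi_2\le\min\{1,\omega_0(u)\},\qquad\pi_3\le\min\{1,\omega_{2^K}(u)\}.\tag{11}$$

By the construction in Lemma 5, equality holds throughout (10) and (11) for some Borel choice of the variables.

Write $x=(x^-,x^+)$. Introduce variables $(f^-(u),f^+(u))\in\Pi$ and $g(v)\in\mathbb R^R$, and impose

$$\begin{aligned}
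\|f^--g\|_\infty&\le L\pi_0,&\|f^+-g\|_\infty&\le L\pi_1,\\
\|f^--x^-\|_\infty&\le L\pi_2,&\|f^+-x^+\|_\infty&\le L\pi_3.
\end{aligned}\tag{12}$$

Here $L$ is 26 times a rational bound on the absolute values of the coordinates in $\Pi$.

In any solution, evaluate (10)–(12) at $u=\zeta(nh)$ and $v=\zeta((n+j)h)$. This shows that the points $g(\zeta(nh))$, $n=0,\dots,2^K+1$, form a path from $x^-$ to $x^+$. Hence $x\in\Pi^{K_T}$.

Conversely, let $r_0,\dots,r_{2^K+1}$ be such a path. Say that $\zeta\in\mathcal D$ has *index* $n\in\{0,\dots,2^K+1\}$ if $\omega_n(\zeta)<1/13$. The index is unique by Lemma 2. Set $(f^-,f^+)=(r_n,r_{n+1})$ if $u$ has index $n\le2^K$, and $(f^-,f^+)=(r_0,r_1)$ otherwise. Set $g=r_n$ if $v$ has index $n$, and $g=r_0$ otherwise. Take equality in (10) and (11). In each constraint of (12), either the penalty $\pi_j$ is at least $1/13$, or the indices make the left-hand side zero. Thus $x$ is feasible.

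The recursion always invokes the same polytope $\Pi_*$, so each further period adds the same finite system. □

**Proof of Theorem 4.** Apply Lemma 6 to $\Pi_b$, and put $K=K_T$. Consider a description of $\mathcal X=\Pi_b^K$ in $\mathbb R^s$, so that $s\ge6$. With $\tau=(1+p-q)/2$, add the conditions

$$e=1,\qquad0\le\tau\le1,\qquad p=\tau^2,\qquad p'\ge\tfrac14,\qquad q'\ge\tfrac14.$$

They imply $q=(1-\tau)^2$. By Lemma 5 with $w(\theta)=(\theta-\tau)^2$, the attainable values of $\tau$ are exactly those at distance at least $2^{-K-1}$ from the grid. These are its $2^K$ midpoints. The resulting subset of $\mathbb R^s$ therefore has at least $2^K$ connected components.

A set in $\mathbb R^s$ defined by nonstrict polynomial inequalities whose degrees sum to $D$ has at most $\frac12(2+D)(1+D)^{s-1}$ components (Milnor 1964, Theorem 3). Here $D\le2s+10$, so $2^K\le(2s+12)^s\le2^{s^2}$. □

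## 5. Generalization to Networks with Delays

We now allow dependence over time. Partition the blocks into *sites*, and order the blocks of each site chronologically. Assume that every information set contains an initial segment of each site's blocks. Let $\mathcal W=\prod_c\mathcal W^c$, where $\mathcal W^c$ is any nonempty compact set of trajectories of site $c$. A single site gives the classical multistage model.

**Theorem 5.** *In this model, if $\mathcal H$ is acyclic, then $\mathcal X$ is described within $X$ by finitely many static robust linear constraints. Each is posed on finitely many copies of the sets $\mathcal W^c$, with copies of the same set required to agree on prescribed initial segments.*

**Proof.** If a block is a nest point, so is every later remaining block of its site. We can therefore run Algorithm 1 with $k$ always the last remaining block of its site $c$. The set $S$ then contains all remaining blocks of $c$. The values available to $z_k$, given the other remaining blocks, depend only on $z_{S\setminus\{k\}}$.

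In (3), use one term $\phi_{rc}$ per site. It is the minimum of a biaffine function of $x$ and finitely many trajectories in $\mathcal W^c$. These trajectories extend the remaining blocks of $c$ and agree with one another on prescribed initial segments. Such terms are closed under nonnegative combinations, by taking separate copies, and under minimization over the last remaining block.

Include $\phi_{rc}$ in $\alpha_r$, and take all infima over the values available to $z_k$. The proof of Theorem 1 then applies. For fixed $x$, the terms are bounded and lower semicontinuous by compactness, so back substitution gives bounded Borel rules. The final constraints have the stated form. □

Suppose now that communication delays are given by a metric $\delta$ on a finite set of sites. A *schedule* specifies finitely many blocks and decisions, each with a site and a real time. A decision at site $c$ and time $t$ observes a block revealed at site $c'$ and time $s$ if $s+\delta(c',c)\le t$.

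The metric is a *tree metric* if it embeds isometrically in a tree with positive edge lengths. By Buneman (1974), this holds if and only if, for any four sites, the largest of the three sums of distances obtained by pairing them is attained at least twice.

**Theorem 6.** *Every schedule yields an acyclic information structure if and only if $\delta$ is a tree metric. Consequently, Theorem 5 applies to every schedule for a tree metric, whereas every other metric has a schedule for which feasibility over products of discs is undecidable.*

**Proof.** Let $\delta$ be a tree metric, and suppose that some schedule has a cycle. Fix a site. Choose a block $k$ of the cycle that reaches this site last, with ties allowed, and let $i,j$ be its neighbors on the cycle. By Definition 1, there is a site where $i$ arrives strictly after $j$ and $k$. There is also a site where $j$ arrives strictly after $i$ and $k$.

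Shift all times to be positive. Represent each block by a new leaf, attached to its site by an edge whose length is its time. Arrival times are then distances in the tree. Let $\mu$ be the median of the leaves $i,j,k$, and let $r_i,r_j,r_k$ be their distances to $\mu$.

A site $c$ lies in at most one of the three branches at $\mu$ that contain these leaves. Its distance to leaf $l$ is at most $\operatorname{dist}(c,\mu)+r_l$, with equality unless it lies in the branch of $l$. Hence, if $l$ is the last of the three to arrive at $c$, then $r_l\ge r_{l'}$ for one of the other two leaves $l'$. The inequality is strict if $l$ is strictly last. It follows that $r_i$ and $r_j$ both exceed $\min\{r_i,r_j,r_k\}$, so $r_k<\min\{r_i,r_j\}$. This contradicts the choice of $k$.

Conversely, suppose that sites $a,b,c,o$ satisfy

$$\delta(a,c)+\delta(b,o)>\max\{\delta(a,o)+\delta(b,c),\ \delta(c,o)+\delta(a,b)\}.\tag{13}$$

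Reveal one block at each of $a,b,c$, at times $-\delta(a,o)$, $\epsilon-\delta(b,o)$ and $-\delta(c,o)$, respectively, where $\epsilon>0$ is small. At site $o$, the block from $b$ arrives strictly last. At site $a$, the block from $b$ arrives after the local block by the triangle inequality, and before the block from $c$ by (13). Symmetrically, the block from $a$ arrives strictly last at $c$.

Schedule a decision at each of $o,a,c$ just before the last arrival. The three information sets form a cycle, and Theorem 3 applies. □

Thus elimination is always possible for three sites, for a uniform delay, and for communication along a tree. For four sites on a ring with unit link delays, a suitable schedule makes feasibility undecidable.

## 6. Conclusions

For independent sources of uncertainty, β-acyclicity is exactly the condition under which the adjustable variables can always be eliminated. It is much weaker than nesting, and it also determines when continuous decision rules suffice and when feasibility over discs is decidable. Within the acyclic class, exact reformulations may still have nonelementary size.

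The negative results concern exact feasibility in the worst case, and the constructed instances are not required to have relatively complete recourse. They do not address approximation within a fixed constraint tolerance. Two questions remain open. One is which nonpolyhedral convex sets can replace the disc in Theorem 2. The other is which assumptions on the recourse matrix keep the output of Algorithm 1 small.
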